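# Ordinal Secretaries with Inexact Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ordinal secretary problem when the predicted position of the best candidate is only approximately right. An adversary who sees the random arrival order chooses a prediction within distance $d$ of the best candidate, and an algorithm is judged by its success probability as a function of $d$. For every number $N$ of candidates, we characterize the achievable functions. Every algorithm is matched, at all errors at once, by a mixture of deterministic rules in which best-so-far candidates reserve disjoint windows of predictions.

When $d$ is known, a deterministic rule is optimal. For $d\sim\varepsilon N$ and $N\to\infty$, it beats $1/e$ exactly when $\varepsilon<(1-1/e)/2$. When $d$ is unknown and consistency $1-\delta$ is required, a nonincreasing success probability $\Phi(x)$ at errors $x\delta N$ is attainable, as $N\to\infty$ and then $\delta\to0$, if and only if $\int_0^\infty\ln\frac1{1-\Phi(x)}\,dx\le1$. Finally, with $m$ choices and a position known up to a factor $K>1$, the limiting optimum is given by Erlang's loss formula if and only if $K\le e$.

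## 1 Introduction

In the *ordinal secretary problem*, $N$ candidates arrive in uniformly random order. A decision-maker who sees only their relative ranks must accept one on arrival, and succeeds if it is the best. Without further information, the optimal success probability tends to $1/e$ (Lindley 1961; Gilbert and Mosteller 1966).

Nourmohammadi et al. proposed supplying a prediction of the *position* of the best candidate. They studied the trade-off between *consistency*, the success probability when the prediction is exact, and *robustness*, the success probability when it is fixed independently of the order. Their algorithms are wait-and-accept rules. Balkanski et al. (2026) then determined the optimal trade-off over all algorithms. In particular, consistency approaching $2/e$ is compatible with robustness $1/e-o(1)$.

Neither measure describes a prediction that is nearly right. Such a prediction is unusually hard to use here. A value that is off by one percent still identifies a good threshold, but a position that is off by one place identifies a different candidate. Indeed, we show that the gain from $1/e$ to $2/e$ necessarily disappears under worst-case errors of size $\varepsilon N$, however small the fixed $\varepsilon>0$ is. We therefore ask: *What is a position prediction worth as a function of its error, and which such functions can a single algorithm achieve?*

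### 1.1 Our Contribution

Let $S(d)$ be an algorithm's success probability when an adversary sees the order and then chooses a prediction with error at most $d$. We call $S$ the algorithm's *error profile*. Our results concern all randomized online algorithms.

**Known error.** For every $N$ and $d$, we give a deterministic algorithm that maximizes $S(d)$ (Theorem 1). The optimum is the same if the adversary sees only the position of the best candidate. For $d\sim\varepsilon N$, the limiting optimum solves a delay equation. It is $1-2\varepsilon\ln(1/\varepsilon)+O(\varepsilon)$ for small $\varepsilon$, and it equals $1/e$ exactly when $\varepsilon\ge(1-1/e)/2\approx0.316$.

**Unknown error.** For every $N$, we characterize the achievable profiles (Theorem 2). It suffices to use *reservation rules*, which allocate windows of predictions to candidates without looking at the actual prediction. Any nonnegative weighted sum of the $S(d)$ can then be maximized in $O(N^3)$ operations. In the limit of large $N$ and consistency near one, the characterization reduces to a single integral inequality (Theorem 3).

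**Relative error and multiple choices.** Suppose the best candidate lies in $[p,Kp]$, where $p$ is the prediction, and $m$ candidates may be accepted. For $1<K\le e$, the limiting optimum is the probability that an Erlang loss system with $m$ servers and load $\ln K$ has a free server. For $K>e$, one can do strictly better (Theorem 4).

### 1.2 Related Work

**Secretaries with position or timing advice.** The closest works are those of Nourmohammadi et al. and Balkanski et al. (2026). The latter describe algorithms by a linear program with one variable per history and one constraint per arrival order and prediction. We start from the same description and reduce it to a dynamic program of polynomial size. Eberle and Lindermayr (2026) study a randomly timed signal that arrives no later than the best candidate. Dütting et al. (2021) treat advice whose joint distribution with the ranks is known. Our errors are adversarial.

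**Error profiles.** Elenter et al. (2024) showed, for one-way trading, that Pareto-optimal algorithms can be brittle under small errors, and proposed prescribing a whole performance profile. We follow this viewpoint.

**Techniques.** Inequality (2) and the use of duality come from Buchbinder, Jain, and Singh (2014). Our rounding procedure is a randomized, online form of the best-fit rule for coloring intervals (Carlisle and Lloyd 1995). Section 4 uses systematic sampling (Madow 1949). The auxiliary problems in which a selection blocks the next one for a while resemble the temp secretary problem (Fiat et al. 2015), whose objective is total value. Gilbert and Mosteller (1966) obtained a value of order $1/\ln N$ when an opponent places the best candidate. Our formula for $m=1$ in Section 4 has a similar form.

## 2 D-RES: A Deterministic Algorithm for Known Error

In this section, we define the model and the class of reservation rules. We then solve the case in which a bound on the error is known.

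### 2.1 Problem Statement

Let $\sigma$ be the uniformly random order, and let $o\in[N]=\{1,\dots,N\}$ be the position of the best candidate. The algorithm receives a prediction $p\in[N]$ in advance. At time $t$ it knows the *history* $h_t$, the relative order of the first $t$ candidates. Position $t$ is a *record* if its candidate is the best so far. We use two standard facts.

- **(F1)** The relative ranks at different times are independent, and $t$ is a record with probability $1/t$.
- **(F2)** Position $o$ is the last record. Thus, given a history $h_t$ ending in a record, $o=t$ with probability $t/N$. Conditioning on $o=t$ gives $h_t$ the same law as conditioning on $t$ being a record.

Let $x_p(h)$ be the probability, over its own coins, that the algorithm with prediction $p$ accepts the last candidate of history $h$. For every $\sigma$ and $p$,

$$\sum_{t=1}^N x_p(h_t)\le1.\tag{1}$$

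Write $g_p(t)=\mathbb E[x_p(h_t)\mid t\text{ is a record}]$. Conditioning (1) on $t$ being a record and using (F1) gives

$$g_p(t)+\sum_{u<t}\frac{g_p(u)}u\le1.\tag{2}$$

**Definition 1 (Error Profiles).** *For $0\le d\le N-1$, let $W_d(t)=\{p\in[N]:|p-t|\le d\}$ and $\bar f_d(t)=\min_{p\in W_d(t)}g_p(t)$. Define*

$$S(d)=\mathbb E_\sigma\Big[\min_{p\in W_d(o)}x_p(h_o)\Big],\qquad \bar S(d)=\frac1N\sum_{t=1}^N\bar f_d(t).$$

In $S$, the adversary sees the whole order. In $\bar S$, it sees only $o$. By (F2), $S(d)\le\bar S(d)$, and $S(0)=\bar S(0)$ is the consistency. The robustness used in earlier work is $\gamma=\min_p\frac1N\sum_tg_p(t)$, and it satisfies $\gamma\ge S(N-1)$. We call $S(N-1)$ the *strong robustness*.

### 2.2 The Reservation Rule

**Definition 2 (Reservation Rule).** *A reservation rule observes the candidates without looking at $p$. At each record $t$, it either passes or reserves a window $W_r(t)$ with radius $r\in\{0,\dots,N-1\}$. Reserved windows must be pairwise disjoint. The resulting algorithm accepts the record whose window contains $p$, if there is one.*

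Let $r^*$ be the radius reserved at position $o$, with $r^*=-1$ if the rule passes there. Then $S(d)\ge\Pr[r^*\ge d]$.

The *frontier* $F$ is the largest point reserved so far, or $0$ if there is none. Earlier windows have centers before $t$, so $W_r(t)$ is available exactly when $F<\max\{1,t-r\}$. In particular, windows of radius $d$ at two records are disjoint exactly when the records are more than $2d$ apart.

### 2.3 D-RES: A Deterministic Reservation Algorithm

Fix $d$. Set $U(t)=0$ for $t\ge N$, and for $t=N,\dots,1$ define

$$\Delta(t)=\frac tN+U(t+2d)-U(t),\qquad U(t-1)=U(t)+\frac{\Delta(t)^+}{t}.\tag{3}$$

Let $\tau$ be the first $t\in[N]$ with $\Delta(t)\ge0$. It exists because $\Delta(N)=1$.

> **Algorithm 1: Deterministic Reservation (D-RES)**
>
> **Inputs:** Prediction $p$; error bound $d$.
>
> 1. Set $\mathit{last}=-\infty$.
> 2. At each record $t$ with $t\ge\tau$ and $t>\mathit{last}+2d$, set $\mathit{last}=t$, and accept the candidate if $|t-p|\le d$.

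The algorithm updates $\mathit{last}$ even at records that the prediction has ruled out. It may therefore reject the first record within distance $d$ of $p$ because of a record it had no intention of accepting. This makes the outcome the same for every prediction the adversary is allowed to give.

**Theorem 1.** *For every $N$ and $0\le d\le N-1$, D-RES has $S(d)=U(0)$, and every algorithm has $S(d)\le\bar S(d)\le U(0)$.*

**Proposition 1.** *Let $N\to\infty$ with $d/N\to\varepsilon\in(0,1)$. Then $U(0)\to v(\varepsilon)=u(0)$, where $u$ is the unique continuous function on $[0,\infty)$ that vanishes on $[1,\infty)$ and satisfies*

$$u(x)=\int_x^1\Big(1-\frac{u(s)-u(s+2\varepsilon)}s\Big)^+ds\qquad(0<x\le1).\tag{4}$$

*We have $v(\varepsilon)=1/e$ if $\varepsilon\ge(1-1/e)/2$, and $v(\varepsilon)>1/e$ otherwise. As $\varepsilon\to0$, $v(\varepsilon)=1-2\varepsilon\ln(1/\varepsilon)+O(\varepsilon)$.*

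### 2.4 Optimality of D-RES

*Proof of Theorem 1.* By (F1) and (F2), recursion (3) is the Bellman equation for maximizing the probability that the best candidate reserves a window, when all windows have radius $d$. Reserving at a record $t$ earns $t/N$ and forbids reservations through time $t+2d$.

The function $U$ is nonincreasing, so $\Delta(t)\le t/N$. Hence

$$y_t:=U(t-1)-U(t)\in[0,1/N].$$

It follows that $t/N+U(t+2d)$ is nondecreasing in $t$, and so is $\Delta$. Thus $\Delta(t)\ge0$ exactly when $t\ge\tau$. D-RES therefore follows the optimal policy, and $S(d)\ge U(0)$.

For the upper bound, take any algorithm and any $t$. The prediction $p=\max\{1,t-d\}$ lies in $W_d(u)$ for every position $u\in[t-2d,t]$. So (2) gives

$$\bar f_d(t)+\sum_{\max\{1,t-2d\}\le u<t}\frac{\bar f_d(u)}u\le1.$$

Multiply by $y_t$ and sum over $t$. The right side becomes $U(0)$. On the left, the coefficient of $\bar f_d(u)$ is

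$$y_u+\frac{U(u)-U(u+2d)}u\ \ge\ \frac{\Delta(u)+U(u)-U(u+2d)}u=\frac1N.$$

Hence $\bar S(d)\le U(0)$. ∎

*Proof of Proposition 1.* The linear interpolations of $t/N\mapsto U(t)$ are 1-Lipschitz. By (3) and bounded convergence, every subsequential limit solves (4). Gronwall's inequality gives uniqueness on $[\alpha,1]$ for each $\alpha>0$, and continuity gives it at $0$. This proves convergence. Write $\omega=2\varepsilon$.

Suppose $\omega\ge1-1/e$. Consider the function equal to $1/e$ on $[0,1/e]$ and to $x\ln(1/x)$ on $[1/e,1]$. For $s\ge1/e$, we have $u(s+\omega)=0$, and the integrand in (4) is $1-\ln(1/s)=-u'(s)$. For $s<1/e$, the integrand vanishes, because $s+u(s+\omega)$ is nondecreasing and equals $1/e$ at $s=1/e$. So this function is the solution.

In general, (4) gives $-(u(x)/x)'\ge1/x+u(x+\omega)/x^2$ on $(0,1)$. Hence

$$u(x)\ge x\ln\frac1x+x\int_x^1\frac{u(s+\omega)}{s^2}\,ds.$$

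In particular, $u>0$ on $(0,1)$. If $\omega<1-1/e$, the integral is positive at $x=1/e$, so $u(0)\ge u(1/e)>1/e$.

Finally, let $\omega<1/2$ and $\varphi=-u'$. On $(0,1)$,

$$1-\varphi(s)=\min\Big\{1,\frac1s\int_s^{s+\omega}\varphi\Big\}\le\min\Big\{1,\frac\omega s\Big\}.$$

Substituting this bound into the integral gives $1-\varphi(s)\ge\omega/s-\omega^2/s^2$ for $\omega\le s\le1-\omega$. Integrating both bounds yields

$$\omega\ln\frac{1-\omega}\omega-\omega\le1-v(\varepsilon)\le\omega\ln\frac1\omega+\omega.\qquad∎$$

## 3 R-RES-$z$: A Randomized Algorithm for Unknown Error

When the error is unknown, one algorithm must serve all values of $d$. We first give a meta-algorithm that rounds fractional reservations without loss. We then use it to characterize all achievable profiles.

### 3.1 R-RES-$z$: A Meta-Algorithm

A *plan* $z$ assigns a mass $z_r(h)\ge0$ to every radius $r$ and every history $h$ ending in a record. It is *feasible* if, for all $\sigma$ and $p$,

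$$\sum_{\text{records }t}\ \sum_{r:\,p\in W_r(t)}z_r(h_t)\le1.\tag{5}$$

Algorithm 2 maintains the *load* $\ell(p)$, the total mass of the processed windows that contain $p$. Write $M(s)=\max_{p\ge s}\ell(p)$ for $s\in[N]$, with $M(0)=1$ and $M(N+1)=0$. These quantities depend on the history but not on the coins.

> **Algorithm 2: Randomized Reservation (R-RES-$z$)**
>
> **Input:** A feasible plan $z$. Initially $F=0$ and $\ell\equiv0$.
>
> At each record $t$, for $r=0,\dots,N-1$:
>
> 1. Let $[a,b]=W_r(t)$ and $\theta=M(a)+z_r(h_t)$.
> 2. If $F<a$, then with probability $\min\Big\{1,\dfrac{(\theta-M(F+1))^+}{M(F)-M(F+1)}\Big\}$ reserve $[a,b]$ and set $F=b$.
> 3. Whatever the outcome, add $z_r(h_t)$ to $\ell$ on $[a,b]$.

Step 2 gives priority to the coin outcomes whose frontier is closest to the new window.

**Lemma 1.** *For every feasible plan and every order, R-RES-$z$ reserves pairwise disjoint windows. It reserves radius $r$ at record $t$ with probability exactly $z_r(h_t)$.*

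### 3.2 Optimal Design of Reservations and the Achievable Profiles

Given weights $\nu_0,\dots,\nu_{N-1}\ge0$, set $V_\nu(N,F)=0$ and

$$V_\nu(t-1,F)=\Big(1-\frac1t\Big)V_\nu(t,F)+\frac1t\max\Big\{V_\nu(t,F),\ \max_r\Big[\frac tN\sum_{d\le r}\nu_d+V_\nu\big(t,\min\{N,t+r\}\big)\Big]\Big\}.\tag{6}$$

The inner maximum ranges over the radii with $F<\max\{1,t-r\}$, and is omitted if there are none.

**Theorem 2.** *Fix $N$.*

1. *For every algorithm, with profile $S$, some mixture of deterministic reservation rules has $\Pr[r^*\ge d]=S(d)$ for all $d$ simultaneously.*
2. *For every $\nu\ge0$, the maximum of $\sum_d\nu_dS(d)$ over all algorithms is $V_\nu(0,0)$. A deterministic reservation rule attains it and can be computed in $O(N^3)$ arithmetic operations.*
3. *Given targets $s_0,\dots,s_{N-1}$, some algorithm has $S(d)\ge s_d$ for all $d$ if and only if $\sum_d\nu_ds_d\le V_\nu(0,0)$ for all $\nu\ge0$.*

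The guarantee $\Pr[r^*\ge d]$ holds even if the adversary sees the coins, so keeping them secret never improves a profile. When only one error bound and the strong robustness matter, the optimal rules are simple.

**Proposition 2.** *Fix $N$ and $d<N-1$. Every Pareto-optimal pair $(S(d),S(N-1))$ is attained by a mixture of at most two rules of the following form. Wait for the first record $t\ge t_1$. If $t\ge t_2$, accept it regardless of $p$. Otherwise, reserve $W_d(t)$ and continue as D-RES with $\mathit{last}=t$.*

### 3.3 Proof of Theorem 2

*Proof of Lemma 1.* Disjointness follows from the test $F<a$. The same test prevents two reservations at one record. Fix the order. We prove by induction over the processed windows that

$$\Pr[F\ge s]=M(s)\qquad\text{for all }s.$$

This holds initially. It also shows that the denominator in Step 2 is positive with probability one.

Consider a window $[a,b]\ni t$ of mass $z$, and let $M'$ denote $M$ after Step 3. Every window processed so far, including this one, has left endpoint at most $t$. So the load is nonincreasing on $[t,N]$, both before and after the update. For $s\in[a,b]$, the maximum defining $M(s)$ or $M'(s)$ is therefore attained in $[s,\max\{s,t\}]\subseteq[a,b]$. It follows that

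$$M'(s)=\begin{cases}\max\{M(s),\theta\}&s<a,\\ M(s)+z&a\le s\le b,\\ M(s)&s>b.\end{cases}$$

In particular, $\theta=M'(a)\le1$ by (5).

For $j<a$, the probability that the old frontier is $j$ and the window is reserved equals

$$\min\{M(j),\theta\}-\min\{M(j+1),\theta\}.$$

Summing over $0\le j<a$ gives $\theta-M(a)=z$, the required reservation probability. Consequently, $\Pr[F\ge s]$ increases by $z$ for $a\le s\le b$ and is unchanged for $s>b$. For $s<a$, it increases by the sum over $j<s$, which is $\theta-\min\{M(s),\theta\}$. In all three cases, the new value is $M'(s)$. ∎

*Proof of Theorem 2.* Take any algorithm. For a history $h$ ending in a record at time $t$, define

$$f_r(h)=\min_{p\in W_r(t)}x_p(h)\quad(0\le r<N),\qquad f_N(h)=0,\qquad z_r(h)=f_r(h)-f_{r+1}(h).$$

The windows are nested, so $z_r(h)\ge0$. For every $p$,

$$\sum_{r:\,p\in W_r(t)}z_r(h)=f_{|p-t|}(h)\le x_p(h).$$

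Thus (1) implies (5). By Lemma 1, R-RES-$z$ has $\Pr[r^*\ge d\mid\sigma]=f_d(h_o)$, whose expectation is $S(d)$. Fixing its coins expresses it as a mixture of deterministic rules. This proves Part 1.

Every reservation rule has $S(d)\ge\Pr[r^*\ge d]$. Together with Part 1, this shows that the maximum in Part 2 is the maximum of $\sum_d\nu_d\Pr[r^*\ge d]$ over reservation rules. By (F2), reserving radius $r$ at time $t$ contributes $\frac tN\sum_{d\le r}\nu_d$ in expectation. By (F1), the past affects the future only through $F$. So (6) is the Bellman equation of this problem. It has $O(N^2)$ states and $O(N)$ actions per state, which proves Part 2.

The vectors $(\Pr[r^*\ge d])_d$ of mixtures form a polytope, and the achievable targets form its downward closure. Part 3 follows from Part 2 by separation. ∎

*Proof of Proposition 2.* Each Pareto-optimal vertex of the planar region uniquely maximizes $S(d)+\mu S(N-1)$ for some $\mu>0$. Every other Pareto-optimal point is a mixture of two such vertices. It therefore suffices to find an optimal rule of the stated form for each $\mu$.

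Only radii $d$ and $N-1$ are useful, since any other reservation can be shrunk or dropped without loss. Radius $N-1$ is available only as the first reservation, and it blocks all later ones. A first reservation at time $t$ is thus worth

$$\frac tN+\max\Big\{\frac{\mu t}N,\ U(t+2d)\Big\}.$$

The first entry of the maximum increases and the second does not, which gives the threshold $t_2$. The whole expression is nondecreasing, by the proof of Theorem 1. The value of having made no reservation through time $t$ is nonincreasing in $t$. This gives the threshold $t_1$. ∎

### 3.4 The Price of Consistency and Robustness

We now describe in closed form how much tolerance to error a small loss of consistency buys. Call a nonincreasing function $\Phi:(0,\infty)\to[0,1]$ *attainable* if there are algorithms, indexed by $\delta\in(0,1)$ and $N$, such that

$$\liminf_{N\to\infty}S(0)\ge1-\delta\ \text{ for all }\delta,\qquad \liminf_{\delta\to0}\,\liminf_{N\to\infty}S(\lfloor x\delta N\rfloor)\ge\Phi(x)\ \text{ for all }x>0.$$

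**Theorem 3.** *For every $N$, every algorithm satisfies*

$$\frac1N\sum_{d=1}^{N-1}\Big(\ln\frac{N+1-d}{N+1-N\bar S(d)}\Big)^+\le1-S(0).\tag{7}$$

*A nonincreasing function $\Phi$ is attainable if and only if*

$$\int_0^\infty\ln\frac1{1-\Phi(x)}\,dx\le1.\tag{8}$$

*The same criterion holds with $\bar S$ in place of $S$.*

For example, the best limiting success probability at a single error $x\delta N$ is $1-e^{-1/x}$. Attaining it uses the entire budget in (8), so it leaves no positive guarantee at any larger multiple of $\delta N$.

*Proof.* **The finite inequality.** Apply (2) with $p=t$, use $g_t(u)\ge\bar f_{t-u}(u)$, and sum over $t$. This gives

$$N(1-S(0))\ge\sum_{d=1}^{N-1}\sum_{u=1}^{N-d}\frac{\bar f_d(u)}u.$$

Fix $d$, and put $A=\sum_{u\le N-d}\bar f_d(u)\ge N\bar S(d)-d$. The inner sum is at least $\int_1^{N+1-d}\bar f_d(\lfloor y\rfloor)\,dy/y$. Since $0\le\bar f_d\le1$, this integral is smallest when the mass $A$ sits at the right end. It is therefore at least $\ln\frac{N+1-d}{N+1-d-A}$. It is also nonnegative, and (7) follows.

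**Necessity.** Let $G(x)$ be the summand of (7) at $d=\lfloor x\delta N\rfloor$, or zero if $d\notin[1,N-1]$. Then (7) reads $\int_0^\infty G\le(1-S(0))/\delta$. If $\Phi$ is attainable for $S$ or $\bar S$, then

$$\liminf_{\delta\to0}\,\liminf_{N\to\infty}G(x)\ge\ln\frac1{1-\Phi(x)}.$$

Two applications of Fatou's lemma give (8).

**Sufficiency.** Assume (8). For $y\in[0,1)$, let $\rho(y)=\sup\{x:\Phi(x)>1-y\}$, with $\sup\emptyset=0$. This function is finite and nondecreasing. By Tonelli's theorem,

$$\int_0^1\frac{\rho(y)}y\,dy=\int_0^\infty\!\!\int_{1-\Phi(x)}^1\frac{dy}y\,dx\le1.$$

Put $r_t=\min\{N-1,\lfloor\delta N\rho(\frac{t-1}N)\rfloor\}$. Since $\rho(\frac{t-1}N)/t\le\int_{(t-1)/N}^{t/N}\rho(y)\,dy/y$, we have $\sum_tr_t/t\le\delta N$.

Let each record $t$ reserve the largest available radius not exceeding $r_t$, passing if none is available. Then $r^*\ge d$ unless one of the following occurs:

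- **(a)** $r_o<d$;
- **(b)** there is a record in $[o-d,o-1]$;
- **(c)** there is a record $u<o-d$ with $u+r_u\ge o-d$.

For each $u$, at most $r_u$ values of $o$ can cause (c). Thus (c) has probability at most $\frac1N\sum_ur_u/u\le\delta$. For $d=0$, events (a) and (b) are impossible, so $S(0)\ge1-\delta$.

Now let $d=\lfloor x\delta N\rfloor$ with $x\delta<1$. We have $r_t\ge d$ whenever $(t-1)/N>1-\Phi(x)$. So (a) has probability at most $1-\Phi(x)+O(1/N)$. Given $o=t>1$, event (b) has probability $\min\{1,d/(t-1)\}$. Its total probability is therefore at most $x\delta(1+\ln\frac1{x\delta})+o(1)$. Letting $N\to\infty$ and then $\delta\to0$ completes the proof. ∎

At the other end of the trade-off, no algorithm can retain any gain under a linear error. This applies in particular to the algorithm of Balkanski et al. (2026) when its robustness tends to $1/e$.

**Proposition 3.** *If a sequence of algorithms has robustness $\gamma\ge1/e-o(1)$ as $N\to\infty$, then $\limsup_N\bar S(\lfloor\varepsilon N\rfloor)\le1/e$ for every $\varepsilon\in(0,1)$.*

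*Proof.* Fix any sequence of predictions $p_N$. Let $g$ be a weak-\* limit point in $L^\infty[0,1]$ of the functions $x\mapsto g_{p_N}(\lceil xN\rceil)$, and put $Q(x)=1-\int_0^xg(s)\,ds/s$.

By (2), $0\le g\le Q$ almost everywhere. Since $g=-xQ'$, the function $xQ(x)$ is nondecreasing. Hence $Q(x)\le\min\{1,q/x\}$, where $q=Q(1)$. Therefore

$$\frac1e\le\int_0^1g=\int_0^1Q-q\le q\ln\frac1q\le\frac1e.$$

Equality forces $Q(x)=\min\{1,1/(ex)\}$. So every sequence $p_N$ yields the same limit $g$.

Partition $[0,1]$ into finitely many intervals $J$ of length at most $\varepsilon/2$, and choose a prediction in each $NJ$. For large $N$, it is within $\lfloor\varepsilon N\rfloor$ of every position in $NJ$. These positions thus contribute at most $\int_Jg+o(1)$ to $\bar S(\lfloor\varepsilon N\rfloor)$. Summing over $J$ gives the claim. ∎

## 4 Extension: Multi-Choice with Relative Error

Suppose the algorithm may accept $m$ candidates and succeeds if one of them is the best. For a known $K>1$, the adversary sees the order and chooses any $p\in[N]$ with $p\le o\le Kp$. Let $\mathrm{OPT}_N(m,K)$ be the maximum over all algorithms of

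$$\mathbb E_\sigma\Big[\min_{p\le o\le Kp}x_p(h_o)\Big].$$

Erlang's loss formula is

$$B(m,a)=\frac{a^m/m!}{\sum_{j=0}^ma^j/j!}.$$

We use the following theorem of Sevastyanov (1957). Consider $m$ servers with no waiting room, Poisson arrivals of rate one, and i.i.d. service times with mean $a$. Starting from the empty state, the probability that all servers are busy at time $y$ tends to $B(m,a)$ as $y\to\infty$.

**Theorem 4.** *Fix $m\ge1$. If $1<K\le e$, then*

$$\lim_{N\to\infty}\mathrm{OPT}_N(m,K)=1-B(m,\ln K).$$

*If $K>e$, then $\liminf_N\mathrm{OPT}_N(m,K)>1-B(m,\ln K)$.*

For one choice and $K\le e$, the value is $1/(1+\ln K)$. At $K=e$, the values for $m=1,2,3$ are $1/2$, $4/5$, and $15/16$. Without advice, they are about $0.368$, $0.591$, and $0.732$ (Gilbert and Mosteller 1966).

*Proof.* **Reduction to servers.** A *marking rule* marks records online, without advice, with at most $m$ marks in each interval $[p,Kp]$, $p\in[N]$. It yields an algorithm that accepts the marks in the predicted interval. This algorithm succeeds whenever the best candidate is marked.

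Conversely, given an algorithm, let $f(h_t)=\min_{p\le t\le Kp}x_p(h_t)$ at records, and let $f(h_t)=0$ elsewhere. Along every order, $f$ sums to at most $m$ on each $[p,Kp]$. Draw $\xi$ uniformly from $[0,1)$, and mark $t$ whenever $\lfloor\xi+\sum_{s\le t}f(h_s)\rfloor$ increases. Then $t$ is marked with probability $f(h_t)$, and each $[p,Kp]$ contains at most $m$ marks.

Thus $\mathrm{OPT}_N$ is the optimal probability of marking the best candidate. Equivalently, there are $m$ servers, and a mark at $t$ occupies a free server through time $Kt$.

**The greedy rule.** Fix $\alpha\in(0,1)$, and mark every record after $\alpha N$ that finds a free server. By (F1), the rescaled records converge to a Poisson process with intensity $dx/x$. On the time scale $\ln(x/\alpha)$, arrivals have rate one and each service lasts $\ln K$.

The availability of a server at a given time is an almost surely continuous function of this process. By (F2), the success probability therefore tends to

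$$\Gamma(\alpha)=\int_\alpha^1\pi\big(\ln(x/\alpha)\big)\,dx,$$

where $\pi(y)$ is the probability of a free server at time $y$. By Sevastyanov's theorem and bounded convergence, $\Gamma(\alpha)\to1-B(m,\ln K)$ as $\alpha\to0$. This gives the lower bound for every $K$.

**Optimality for $K\le e$.** First let $K<e$. Take $t>\alpha N$ and $n=\min\{N,\lfloor Kt\rfloor\}$. For $t\le s\le n$, put $C(s)=\frac sN\sum_{j=s}^{n-1}\frac1j$. For large $N$,

$$\sum_{j=t}^{n-1}\frac1j\le\ln K+\frac1t\le1,$$

so $C(s)\le s/N$. Hence $C(n)=0$ and, for $t<s\le n$,

$$C(s-1)=\frac1s\max\Big\{\frac sN,C(s)\Big\}+\Big(1-\frac1s\Big)C(s).$$

By backward induction, a single online selection in $(t,n]$ is the overall best with probability at most $C(t)\le t/N$.

Suppose a rule declines a record at $t$ while some server is free. Instead, mark $t$ with that server and then imitate the rule, omitting any mark that it places on this server during $(t,Kt]$. There is at most one such mark, since it would keep the server busy beyond $Kt$. All other marks remain feasible. The change gains $t/N$ and loses at most $C(t)$.

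Marking is therefore optimal whenever it is possible after $\alpha N$. Discarding earlier marks loses at most $\alpha$, so $\limsup_N\mathrm{OPT}_N\le\alpha+\Gamma(\alpha)$. Now let $\alpha\to0$. The case $K=e$ follows because $\mathrm{OPT}_N$ is nonincreasing in $K$ and $B$ is continuous.

**Strict improvement for $K>e$.** Fix $\kappa\in(1/K,1/e)$, and take $\alpha<K^{-2}$. Consider the event that $[N/K^2,N/K]$ contains no record and $(N/K,\kappa N]$ contains at least $m$ records. Its probability tends to a constant $c>0$ that does not depend on $\alpha$.

On this event, the greedy rule marks the first $m$ records after $N/K$, and these marks occupy all servers through time $N$. The $m$-th mark earns at most $\kappa$. Decline it, and use the last server on the first record after $N/e$. This earns $1/e-o(1)$. The modified rule has limiting success probability at least $\Gamma(\alpha)+c(1/e-\kappa)$. Letting $\alpha\to0$ finishes the proof. ∎

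## 5 Conclusions and Future Work

We determined which error profiles can be achieved with a position prediction chosen by an adversary who sees the arrival order. The optimal algorithms can be taken to allocate disjoint windows of predictions to records, and this structure yields exact answers for known errors, unknown errors, and a range of relative errors.

Several questions remain. We do not know a closed form for the optimum in Theorem 4 when $K>e$, or the achievable profiles when there are several choices. Proposition 3 settles only one endpoint of the trade-off between $S(d)$ and the weaker robustness $\gamma$. Finally, in the rehiring model a reservation also forfeits the chance to recall the best candidate, and it is unclear whether reservation rules remain optimal there.

## References

Balkanski, E.; Chatzitheodorou, J.; Gkatzelis, V.; and Yang, D. 2026. A Unifying LP Framework for Secretaries with Predictions. arXiv:2612.13514.

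Buchbinder, N.; Jain, K.; and Singh, M. 2014. Secretary Problems via Linear Programming. *Mathematics of Operations Research*, 39(1): 190–206.

Carlisle, M. C.; and Lloyd, E. L. 1995. On the $k$-Coloring of Intervals. *Discrete Applied Mathematics*, 59(3): 225–235.

Dütting, P.; Lattanzi, S.; Paes Leme, R.; and Vassilvitskii, S. 2021. Secretaries with Advice. In *ACM Conference on Economics and Computation*, 409–429.

Eberle, F.; and Lindermayr, A. 2026. The Secretary Problem with a Stochastic Precursor. arXiv:2605.22653.

Elenter, A.; Angelopoulos, S.; Dürr, C.; and Lefki, Y. 2024. Overcoming Brittleness in Pareto-Optimal Learning-Augmented Algorithms. In *Advances in Neural Information Processing Systems*.

Fiat, A.; Gorelik, I.; Kaplan, H.; and Novgorodov, S. 2015. The Temp Secretary Problem. In *European Symposium on Algorithms*.

Gilbert, J. P.; and Mosteller, F. 1966. Recognizing the Maximum of a Sequence. *Journal of the American Statistical Association*, 61(313): 35–73.

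Lindley, D. V. 1961. Dynamic Programming and Decision Theory. *Applied Statistics*, 10(1): 39–51.

Madow, W. G. 1949. On the Theory of Systematic Sampling, II. *Annals of Mathematical Statistics*, 20(3): 333–354.

Nourmohammadi, H.; Cao, Y.; Sun, B.; and Tan, X. Ordinal Secretaries with Advice.

Sevastyanov, B. A. 1957. An Ergodic Theorem for Markov Processes and Its Application to Telephone Systems with Refusals. *Theory of Probability and Its Applications*, 2(1): 104–112.
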